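# Non-Accumulation of the Smoothing Error in Continuous- and Discrete-Time Smoothing Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the errors of a smooth approximation add up along the smoothing gradient flow and the smoothing gradient method. The known estimates contain the integral of the smoothing parameter $\mu(t)$. It is shown that this integral can be replaced by $\sup_t t\mu(t)$, for every non-increasing schedule, if the approximation is convex jointly in the state and the parameter. The square-root, Huber, log-sum-exp, and Nesterov approximations all have this property. In particular, every schedule $\mu_k=\Theta(k^{-1/2})$ attains the rate $\mathcal O(k^{-1/2})$ without a logarithm, and the iterates converge on all such problems exactly when $\mu_k=\mathcal O(k^{-1/2})$. The new error term is the smallest possible one for each individual schedule. The discretization error does not accumulate either: the iterates stay within $\mathcal O(\mu_0)$ of the flow for all time.

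## 1. Introduction

A non-differentiable convex function $F$ can be minimized by applying gradient steps to a smooth approximation whose error is at most $\beta\mu$ [2, 3]. Toyoda, Nishioka, and Tanaka [1] analyzed the gradient flow with a decreasing parameter $\mu(t)$ together with its forward Euler discretization. Without strong convexity, their estimate is

$$
F(x(t))-F(x^*)\le \frac1t\Big(\frac12\|x(0)-x^*\|^2+\beta\int_0^t\mu(\tau)\,\mathrm d\tau\Big). \tag{1}
$$

The integral charges the approximation error anew at every instant. It is responsible for the logarithm in their discrete-time rate $\mathcal O(k^{-1/2}\log k)$. When it diverges, their analysis does not show that the state is bounded.

The three approximations given as examples in [1] share a property that is not used there: they are convex in the pair $(x,\mu)$. This paper asks whether the smoothing error really accumulates for such approximations.

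The closest results concern accelerated and primal-dual algorithms. Nesterov's excessive gap technique [4] avoids logarithms through coupled parameter updates on bounded domains. Tran-Dinh [5], Tran-Dinh, Fercoq, and Cevher [6], and Boţ and Böhm [7] use convexity in $\mu$ to cancel the error within each step and obtain $\mathcal O(1/k)$ for quadratic prox-functions. For other smooth prox-functions, Theorem 1 of [5] retains a logarithm. These algorithms are faster than the gradient method, but their analyses restrict how much $\mu$ may decrease in one step.

For the convergence of the state, the general criteria of Attouch, Cabot, and Czarnecki [8] are summability conditions, which in the present setting are guaranteed by $\int_0^\infty\mu<+\infty$. Baillon and Cominetti [9] do not need this condition in the special case of the exponential penalty for linear programs.

The contributions of this paper are as follows.

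1. For jointly convex approximations, the integral in (1) is replaced by $\sup_{\tau\le t}\tau\mu(\tau)$, that is, the $L^1$-norm of $\mu$ by its weak $L^1$-quasinorm. This holds in both systems and extends to strongly convex objectives. Only monotonicity of the schedule is required (Theorems 1 and 4).
2. The state converges whenever $t\mu(t)$ is bounded (Theorems 2 and 4). For every other vanishing schedule, there is a scalar problem on which no trajectory converges (Theorem 6).
3. The new error term is optimal for each schedule (Theorem 5).
4. The distance between the iterates and the flow is bounded uniformly in time, for the entire class of [1] (Theorem 3).

## 2. Notations

- $\|\cdot\|$ is the Euclidean norm, and $v_+=\max\{v,0\}$. Empty sums are $0$, and empty products are $1$.
- A function is $L$-smooth if its gradient is $L$-Lipschitz continuous.
- $a_k=\Theta(b_k)$ means $a_k=\mathcal O(b_k)$ and $b_k=\mathcal O(a_k)$.

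## 3. Problem Formulation

The first definition follows [1, 3], with the condition on the $\mu$-derivative written in integrated form.

**Definition 1.** Let $h:\mathbb R^n\to\mathbb R$ be convex, and let $\alpha,\beta>0$. A *smooth approximation of $h$ with parameters $(\alpha,\beta)$* is a family of convex, $(\alpha/\mu)$-smooth functions $\widetilde h(\cdot,\mu)$, $\mu>0$, such that
$$\widetilde h(x,\mu)\le h(x)\le\widetilde h(x,\mu)+\beta\mu.$$
The family is extended by $\widetilde h(\cdot,0)=h$. It is called *Lipschitz continuous* if

$$
0\le \widetilde h(x,\nu)-\widetilde h(x,\mu)\le\beta(\mu-\nu)\qquad(0\le\nu\le\mu). \tag{2}
$$

**Definition 2.** A smooth approximation is *jointly convex* if $\widetilde h$ is convex on $\mathbb R^n\times[0,+\infty)$.

**Remark 1.** Joint convexity implies (2). Indeed, the chord of $\widetilde h(x,\cdot)$ over $[\nu,\mu]$ has at least the slope of the chord over $[0,\mu]$, which is at least $-\beta$. Its slope is non-positive because the function is convex and bounded above on a half-line. By passing to the limit, joint convexity only has to be checked for $\mu>0$.

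**Example 1.** The square-root, Huber, and log-sum-exp approximations (Examples 1–3 of [1]) have the form $\mu\psi(x/\mu)$ with $\psi$ convex. They are perspective functions and hence jointly convex. Non-negative weighted sums and affine substitutions in $x$, which are the operations of Theorem 1 of [1], preserve this property.

**Example 2.** Nesterov's approximation [2],
$$\widetilde h(x,\mu)=\max_{y\in Q}\{y^\top Mx-\varphi(y)-\mu d(y)\},$$
is a maximum of affine functions of $(x,\mu)$. It is therefore jointly convex for every prox-function $d$, smooth or not. This includes the Moreau envelope of a Lipschitz continuous convex function and the spectral log-sum-exp approximation of the largest eigenvalue.

The problem under consideration is
$$\min_{x\in\mathbb R^n}F(x):=f(x)+h(x)$$
with the following assumptions:

- $f$ is $\sigma$-strongly convex and $L$-smooth, where $0\le\sigma\le L$.
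- $\widetilde h$ is a Lipschitz continuous smooth approximation of $h$ with parameters $(\alpha,\beta)$.
- The optimal value $F^*$ is attained, and $x^*$ denotes an arbitrary optimal solution.

Let $\widetilde F(x,\mu)=f(x)+\widetilde h(x,\mu)$, and let $R$ be the distance from the initial point to $x^*$. For a continuous non-increasing function $\mu(t)>0$, the *continuous-time system* is

$$
\dot x(t)=-\nabla_x\widetilde F(x(t),\mu(t))\qquad(t\ge0). \tag{3}
$$

Its right side is continuous, and it is Lipschitz continuous in $x$ uniformly on bounded time intervals. Hence (3) has a unique global solution.

For a non-increasing sequence $\mu_k>0$, the *discrete-time system* is

$$
x^{(k+1)}=x^{(k)}-s_kg_k,\qquad g_k=\nabla_x\widetilde F(x^{(k)},\mu_k),\qquad 0<s_k\le\frac1{L_k}, \tag{4}
$$

where $L_k=L+\alpha/\mu_k$. Its timeline and weights are

$$
t_k=\sum_{l=0}^{k-1}s_l,\qquad \eta_k=\prod_{l=0}^{k-1}(1-\sigma s_l)^{-1},\qquad a_k=\eta_ks_{k-1},\qquad A_k=\sum_{j=1}^ka_j.
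$$

In particular, $\eta_k-\eta_{k-1}=\sigma a_k$, and $A_k=t_k$ if $\sigma=0$. Two measures of the schedule are compared:

$$
S_k=\sum_{j=1}^k a_j\mu_{j-1},\qquad B_k=\max_{1\le j\le k}A_j\mu_{j-1}.
$$

If the parameter is plotted against $A_j$, then $S_k$ is the area under the graph and $B_k$ is the area of the largest rectangle under it. Thus $B_k\le S_k$. Theorem 3 of [1] states, for $s_k=1/L_k$, that

$$
F(x^{(k)})-F^*\le\frac{R^2/2+\beta S_k}{A_k}. \tag{5}
$$

## 4. Main Results: Convergence Analysis

This section treats the discrete-time system with a jointly convex approximation. The results are transferred to the continuous-time system in Section 5.

### 4.1. Lyapunov Function

Smoothness and $s_{k-1}\le1/L_{k-1}$ give the descent inequality

$$
\widetilde F(x^{(k)},\mu_{k-1})\le\widetilde F(x^{(k-1)},\mu_{k-1})-\frac{s_{k-1}}2\|g_{k-1}\|^2. \tag{6}
$$

Expanding $\|x^{(k)}-y\|^2$ and applying strong convexity and (6) yields, for every $y$, the standard estimate

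$$
\Delta_k(y):=\frac{\eta_k}2\|x^{(k)}-y\|^2-\frac{\eta_{k-1}}2\|x^{(k-1)}-y\|^2
\le a_k\big[\widetilde F(y,\mu_{k-1})-\widetilde F(x^{(k)},\mu_{k-1})\big]. \tag{7}
$$

Set $\lambda_0=u_0=0$ and, for $k\ge1$,

$$
\lambda_k=\frac1{\mu_{k-1}},\qquad
u_k=\lambda_k\big[F^*-\widetilde F(x^{(k)},\mu_{k-1})\big],\qquad
E_k=\widetilde F(x^{(k)},\mu_{k-1})+\beta\mu_{k-1}-F^*.
$$

By (2) and (6),

$$
0\le F(x^{(k)})-F^*\le E_k,\qquad E_{k+1}\le E_k,\qquad u_k+\lambda_kE_k=\beta\qquad(k\ge1). \tag{8}
$$

An index $j\ge0$ is called an *anchor* if $\lambda_j<\lambda_{j+1}$. The index $0$ is an anchor. If $j$ is not an anchor, (8) gives $u_{j+1}\ge u_j$. For an anchor $j$ and $k>j$, define

$$
p(j,k)=\frac{u_k-u_j}{\lambda_k-\lambda_j},\qquad
V_j^{(k)}=\frac{\eta_k}2\Big(\|x^{(k)}-x^*\|^2+\frac{\lambda_j}{\lambda_k-\lambda_j}\|x^{(k)}-x^{(j)}\|^2\Big),
$$

and set $V_j^{(j)}=\frac{\eta_j}2\|x^{(j)}-x^*\|^2$.

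Comparison with an earlier iterate, or with a convex combination of iterates and $x^*$, is a known device for the subgradient method [12, 13]. In the next lemma, the weights of the combination are dictated by the smoothing parameters.

**Lemma 1.** For every anchor $j$ and every $k>j$,
$$V_j^{(k)}-V_j^{(k-1)}\le a_k\,p(j,k).$$

*Proof.* Let $\theta=\lambda_j/\lambda_k\in[0,1)$, and set
$$y=(1-\theta)x^*+\theta x^{(j)},\qquad C=\frac\sigma2\theta(1-\theta)\|x^{(j)}-x^*\|^2.$$
If $j\ge1$, then
$$(y,\mu_{k-1})=(1-\theta)(x^*,0)+\theta(x^{(j)},\mu_{j-1}).$$
Joint convexity of $\widetilde h$ and strong convexity of $f$ therefore give
$$\widetilde F(y,\mu_{k-1})\le F^*-\frac{u_j}{\lambda_k}-C.$$
For $j=0$, this inequality reads $\widetilde F(x^*,\mu_{k-1})\le F^*$ and is also true.

The identity
$$\|x-y\|^2=(1-\theta)\|x-x^*\|^2+\theta\|x-x^{(j)}\|^2-\theta(1-\theta)\|x^{(j)}-x^*\|^2$$
and $\eta_k-\eta_{k-1}=\sigma a_k$ imply
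$$\Delta_k(y)=(1-\theta)\Delta_k(x^*)+\theta\Delta_k(x^{(j)})-a_kC.$$
The terms containing $C$ cancel in (7). Division by $1-\theta$ then gives

$$
\Delta_k(x^*)+\frac{\lambda_j}{\lambda_k-\lambda_j}\Delta_k(x^{(j)})\le a_k\,p(j,k).
$$

For $k=j+1$, the left side equals $V_j^{(k)}-V_j^{(k-1)}$. For $k\ge j+2$, it is at least this difference, because $\lambda_j/(\lambda_k-\lambda_j)$ is non-increasing in $k$. ∎

Summing Lemma 1 and discarding the second term of $V_j^{(k)}$ gives the following consequence. If $j$ is an anchor and $p(j,l)\le p$ for $j<l\le k$, then

$$
\frac{\eta_k}2\|x^{(k)}-x^*\|^2-\frac{\eta_j}2\|x^{(j)}-x^*\|^2\le p\,(A_k-A_j). \tag{9}
$$

### 4.2. Convergence Rate

The anchors occur only in the analysis, so they may be chosen with knowledge of the whole trajectory. They are placed at the vertices of the least concave majorant of the points $(\lambda_k,u_k)$.

**Theorem 1.** For the discrete-time system (4) with a jointly convex approximation and every $N\ge1$,

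$$
\frac{\eta_N}2\|x^{(N)}-x^*\|^2+A_N\big(F(x^{(N)})-F^*\big)\le\frac{R^2}2+\beta B_N. \tag{10}
$$

*Proof.* Set $j_0=0$. Given an anchor $j_{i-1}<N$, let
$$p_i=\max_{j_{i-1}<k\le N}p(j_{i-1},k),$$
and let $j_i$ be the largest maximizer. If $j_i<N$, then $j_i$ is an anchor. Otherwise $\lambda_{j_i+1}=\lambda_{j_i}$ and $u_{j_i+1}\ge u_{j_i}$, and $j_i+1$ would also be a maximizer. The construction therefore continues until $j_m=N$ for some $m$.

The slope $p(j_{i-1},j_{i+1})$ is at most $p_i$, and it is a convex combination of $p_i$ and $p_{i+1}$ with positive weights. Hence $p_1\ge\dots\ge p_m$.

Set $q_i=p_i+E_N$ for $1\le i\le m$, and $q_{m+1}=0$. By (8),
$$u_j+\lambda_jE_N\le\beta=u_N+\lambda_NE_N\qquad(0\le j\le N).$$
Taking $j=j_{m-1}$ shows $q_m\ge0$. Thus $q_i-q_{i+1}\ge0$ for all $1\le i\le m$.

Now add (9) over the $m$ blocks, add $A_NE_N$ to both sides, and sum by parts twice. Since $A_0=\lambda_0=0$ and $A_j\le B_N\lambda_j$ for $j\le N$,

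$$
\begin{aligned}
\frac{\eta_N}2\|x^{(N)}-x^*\|^2-\frac{R^2}2+A_NE_N
&\le\sum_{i=1}^mq_i(A_{j_i}-A_{j_{i-1}})
=\sum_{i=1}^m(q_i-q_{i+1})A_{j_i}\\
&\le B_N\sum_{i=1}^m(q_i-q_{i+1})\lambda_{j_i}
=B_N\sum_{i=1}^mq_i(\lambda_{j_i}-\lambda_{j_{i-1}})\\
&=B_N(u_N+\lambda_NE_N)=\beta B_N.
\end{aligned}
$$

The claim follows from $F(x^{(N)})-F^*\le E_N$. ∎

Theorem 1 replaces $S_k$ in (5) by $B_k$ without any loss in the constants. It concerns a single run, so $\mu_k$ and $s_k$ may also be selected adaptively.

For $s_k=1/L_k$, the timeline satisfies

$$
\frac{k\mu_{k-1}}{\alpha+L\mu_{k-1}}\le t_k\le\frac1\alpha\sum_{l=0}^{k-1}\mu_l. \tag{11}
$$

If $\mu_k=\Theta(k^{-1/2})$, then $t_k=\Theta(k^{1/2})$ and $t_k\mu_{k-1}$ is bounded. For $\mu_k=\mu_0(k+1)^{-1/2}$, the bound is $2\mu_0^2/\alpha$. Theorem 1 with $\sigma=0$ thus gives the following corollary.

**Corollary 1.** Let the approximation be jointly convex and $s_k=1/L_k$. Every non-increasing schedule $\mu_k=\Theta(k^{-1/2})$ yields $F(x^{(k)})-F^*=\mathcal O(k^{-1/2})$. In particular, for $\mu_k=\mu_0(k+1)^{-1/2}$,

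$$
F(x^{(k)})-F^*\le\Big(\frac{R^2}2+\frac{2\beta\mu_0^2}\alpha\Big)\Big(\frac Lk+\frac\alpha{\mu_0\sqrt k}\Big).
$$

The corollary covers abrupt schedules, such as halving the parameter at $k=4,16,64,\dots$. By contrast, the last iterate of the subgradient method loses a logarithm with stepsizes of order $k^{-1/2}$ [10], and some polylogarithmic loss remains for every stepsize sequence fixed independently of the horizon [11].

**Remark 2.** For $\sigma=0$ and $R>0$, no schedule makes the right side of (5) of order $k^{-1/2}$. Such a schedule would need $t_k\ge c\sqrt k$ for some $c>0$. Since $S_k\ge\alpha\sum_{l<k}s_l^2\ge\alpha t_k^2/k$, it would also need $t_k=\mathcal O(\sqrt k)$ and hence a bounded $S_k$. However, $\sum_l s_l^2<+\infty$ implies $t_k=o(\sqrt k)$.

### 4.3. Convergence of the State Variable

For $\sigma>0$, convergence of the state is established in [1]. The next theorem needs neither strong convexity nor $\sum_k s_k\mu_k<+\infty$.

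**Theorem 2.** Consider (4) with a jointly convex approximation. If $t_k\to+\infty$ and $B:=\sup_{k\ge1}t_k\mu_{k-1}<+\infty$, then $x^{(k)}$ converges to an optimal solution.

*Proof.* One may take $\sigma=0$. By Theorem 1, the iterates are bounded and all their cluster points are optimal. Moreover, $\lambda_k\ge t_k/B\to+\infty$, so there are infinitely many anchors.

The first step is to find anchors $j_0<j_1<\cdots$ and numbers $p_i\ge0$ such that

$$
p(j_{i-1},k)\le p_i\quad(k>j_{i-1}),\qquad \sum_{i=1}^\infty p_i(t_{j_i}-t_{j_{i-1}})<+\infty. \tag{12}
$$

If infinitely many anchors $j$ satisfy $u_k\le u_j$ for all $k>j$, take these anchors and $p_i=0$.

Otherwise, let $j_0$ be an anchor beyond all such indices. For every anchor $j\ge j_0$, some slope $p(j,k)$ is positive, whereas
$$p(j,k)\le\frac{\beta-u_j}{\lambda_k-\lambda_j}\to0\qquad(k\to+\infty).$$
Hence $\max_{k>j}p(j,k)$ is positive and has a largest maximizer. The construction in the proof of Theorem 1 can therefore be run from $j_0$ without the restriction $k\le N$. It produces anchors $j_i$ and slopes $p_1\ge p_2\ge\dots>0$. Summation by parts gives

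$$
\begin{aligned}
\sum_{i=1}^mp_i(t_{j_i}-t_{j_{i-1}})
&\le B\Big(\sum_{i=1}^{m-1}(p_i-p_{i+1})\lambda_{j_i}+p_m\lambda_{j_m}\Big)\\
&=B\big(p_1\lambda_{j_0}+u_{j_m}-u_{j_0}\big).
\end{aligned}
$$

Since $u_{j_m}\le\beta$, this proves (12).

The anchors and slopes do not depend on the choice of $x^*$. Let $x^*$ be a cluster point of $(x^{(j_i)})_i$. By (9) and (12),

$$
\sup_{k\ge j_i}\|x^{(k)}-x^*\|^2\le\|x^{(j_i)}-x^*\|^2+2\sum_{l>i}p_l(t_{j_l}-t_{j_{l-1}}).
$$

The right side tends to zero along a subsequence, so $x^{(k)}\to x^*$. ∎

## 5. Comparison of Continuous- and Discrete-Time Systems

### 5.1. Distance between Iterates and Sample Values

Section 5 of [1] compares the two systems through their upper bounds. The trajectories themselves can also be compared, although the Lipschitz constants $L_k$ diverge. The argument pairs the two convexity inequalities, as Nochetto, Savaré, and Verdi [14] did for the implicit Euler scheme of an autonomous flow. Joint convexity is not needed.

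**Theorem 3.** Let $\mu_k=\mu(t_k)$ and $x^{(0)}=x(0)$, and let the stepsizes in (4) be non-increasing. Define $\bar x(t)=x^{(k)}-(t-t_k)g_k$ on $[t_k,t_{k+1}]$. Then, for every $k\ge0$ and $t\in[t_k,t_{k+1}]$,

$$
\|\bar x(t)-x(t)\|^2\le\frac{s_0^2}2\|g_0\|^2+2\beta s_0\mu_0. \tag{13}
$$

*Proof.* Write $F_k=\widetilde F(\cdot,\mu_k)$, $\delta_k=\beta(\mu_k-\mu_{k+1})$, and $t=t_k+\tau$ with $0\le\tau\le s_k$. By (2),

$$
F_k\le\widetilde F(\cdot,\mu(t))\le F_{k+1}\le F_k+\delta_k. \tag{14}
$$

Let $y=x^{(k+1)}+s_kg_{k+1}=x^{(k)}+s_k(g_{k+1}-g_k)$. Convexity of $F_{k+1}$, (14), and the $(1/s_k)$-smoothness of $F_k$ give

$$
F_{k+1}(x^{(k+1)})+s_k\|g_{k+1}\|^2\le F_k(y)+\delta_k
\le F_k(x^{(k)})+\delta_k+\frac{s_k}2\big(\|g_{k+1}\|^2-\|g_k\|^2\big).
$$

In addition, $F_{k+1}(x^{(k)})\le F_k(x^{(k)})+\delta_k$. Convexity along the segment from $x^{(k)}$ to $x^{(k+1)}$ then yields

$$
F_{k+1}(\bar x(t))\le F_k(x^{(k)})+\delta_k-\frac\tau2\big(\|g_k\|^2+\|g_{k+1}\|^2\big). \tag{15}
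$$

With $x=x(t)$ and $\bar x=\bar x(t)$, convexity, (14), and (15) imply

$$
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\frac12\|\bar x-x\|^2
&=g_k^\top(x-x^{(k)})+\tau\|g_k\|^2+\nabla_x\widetilde F(x,\mu(t))^\top(\bar x-x)\\
&\le\big[F_k(x)-F_k(x^{(k)})\big]+\tau\|g_k\|^2+\big[F_{k+1}(\bar x)-F_k(x)\big]\\
&\le\delta_k+\frac\tau2\big(\|g_k\|^2-\|g_{k+1}\|^2\big).
\end{aligned}
$$

Integration gives
$$\|\bar x(t)-x(t)\|^2\le\|x^{(k)}-x(t_k)\|^2+2\tau\delta_k+\frac{\tau^2}2\big(\|g_k\|^2-\|g_{k+1}\|^2\big).$$
The right side is at most
$$W^{(k)}:=\|x^{(k)}-x(t_k)\|^2+\frac{s_k^2}2\|g_k\|^2+2\beta s_k\mu_k.$$
Taking $\tau=s_k$ and using $s_{k+1}\le s_k$ also shows $W^{(k+1)}\le W^{(k)}$. Since $W^{(0)}$ is the right side of (13), the claim follows. ∎

For the stepsize $s_k=1/L_k$ of [1], the inequality $s_0\le\mu_0/\alpha$ gives

$$
\sup_{k\ge0}\|x^{(k)}-x(t_k)\|\le\frac{\mu_0}\alpha\Big(\frac12\|g_0\|^2+2\alpha\beta\Big)^{1/2}.
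$$

### 5.2. Continuous-Time System

Define $A(t)=\int_0^t\mathrm e^{\sigma\tau}\,\mathrm d\tau$ and $B(t)=\max_{0\le\tau\le t}A(\tau)\mu(\tau)$.

**Theorem 4.** For the continuous-time system (3) with a jointly convex approximation and every $t>0$,

$$
\frac{\mathrm e^{\sigma t}}2\|x(t)-x^*\|^2+A(t)\big(F(x(t))-F^*\big)\le\frac{R^2}2+\beta B(t). \tag{16}
$$

If $\sup_{t\ge0}t\mu(t)<+\infty$, then $x(t)$ converges to an optimal solution.

*Proof.* For $\varepsilon\in(0,1]$, run (4) from $x(0)$ with $\mu_k=\mu(t_k)$ and $s_k=\varepsilon/L_k$. The stepsizes are non-increasing. They are at least $\varepsilon/(L+\alpha/\mu(T))$ while $t_k\le T$, so $t_k\to+\infty$. By Theorem 3, $\bar x\to x$ uniformly on $[0,+\infty)$ as $\varepsilon\to0$.

Fix $t>0$, and let $N$ be the largest index with $t_N\le t$. As $\varepsilon\to0$, one has $t_N\to t$ and $x^{(N)}\to x(t)$. Furthermore, $\eta_j-\mathrm e^{\sigma t_j}\to0$ and $A_j-A(t_{j-1})\to0$ uniformly for $1\le j\le N$. Hence $\limsup B_N\le B(t)$, and (16) is the limit of (10).

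If $t\mu(t)$ is bounded, so is $t_{k+1}\mu_k\le t_k\mu(t_k)+s_0\mu_0$. By Theorem 2, each curve $\bar x$ has a limit at infinity. Their uniform limit $x$ therefore has one as well. It is optimal by (16) with $\sigma=0$. ∎

For example, $\mu(t)=\mathcal O(1/t)$ gives the rate $\mathcal O(1/t)$. For $\sigma>0$, the choice $\mu(t)=\mathcal O(\mathrm e^{-\sigma t})$ gives $\mathcal O(\mathrm e^{-\sigma t})$. Theorem 2 of [1] has the additional factors $\log t$ and $t$ in these two borderline cases.

### 5.3. Smoothing Parameter Design

Theorem 1 suggests giving all rectangles $t_k\mu_{k-1}$ the same area.

**Proposition 1.** Let the approximation be jointly convex, $L=0$, and $\bar R\ge R$ with $\bar R>0$. Set

$$
\rho_0=0,\qquad\rho_{k+1}=\frac{\rho_k+\sqrt{\rho_k^2+4}}2,\qquad
\mu_k=\frac{\bar R}{\rho_{k+1}}\sqrt{\frac\alpha{2\beta}},\qquad s_k=\frac{\mu_k}\alpha.
$$

Then, for every $k\ge1$,
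$$F(x^{(k)})-F^*\le\bar R\sqrt{\frac{2\alpha\beta}{2k-1-\log k}}.$$

*Proof.* Since $\rho_{k+1}-\rho_k=1/\rho_{k+1}$, one has $t_k=\bar R\rho_k/\sqrt{2\alpha\beta}$ and $B_k=\bar R^2/(2\beta)$. Theorem 1 bounds the error by $\bar R\sqrt{2\alpha\beta}/\rho_k$. The relations $\rho_1=1$ and $\rho_{k+1}^2-\rho_k^2=2-\rho_{k+1}^{-2}$ give first $\rho_k^2\ge k$ and then $\rho_k^2\ge2k-\sum_{j=1}^k1/j\ge2k-1-\log k$. ∎

Because $S_k\ge\alpha t_k^2/k$, the bound (5) is at least $R\sqrt{2\alpha\beta/k}$, even for a schedule tuned to the final index $k$. With $\bar R=R$, Proposition 1 improves on this value by the asymptotic factor $\sqrt2$ without knowledge of $k$.

## 6. Worst-Case Examples

In this section, $n=1$, $f=0$, and $\sigma=0$. The parameters $(\alpha,\beta)$, the schedule, and the stepsizes are given in advance.

The two systems are treated together. The *velocity* is $-\nabla_x\widetilde h$ at the current state and parameter. In the discrete-time system, these are $x^{(k)}$ and $\mu_k$ throughout $[t_k,t_{k+1})$. The symbols $(T,x_T,B)$ stand for $(t_N,x^{(N)},B_N)$ or $(T,x(T),B(T))$, and $\mu_0$ is the initial parameter. In either system, there are $t_*\in(0,T]$ and $\nu\le\mu_0$ such that $B=t_*\nu$ and the parameter is at least $\nu$ before time $t_*$.

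The main building block is the Huber function minus a linear term:

$$
H(v,\mu)=\max_{|y|\le1}\Big\{yv-\frac\mu2y^2\Big\}-v.
$$

It is a jointly convex approximation of $|v|-v$ with parameters $(1,1/2)$, and
$$\partial_vH(v,\mu)=-\min\{2,(1-v/\mu)_+\}.$$

### 6.1. Sharpness of the Error Term

**Theorem 5.** For either system and every schedule, the following statements hold.

1. For each $\delta\in(0,1/2)$, there are a problem with a jointly convex approximation, an initial point, and an optimal solution such that
$$\frac12|x_T-x^*|^2\ge\frac{R^2}2+(1-2\delta)\beta B.$$
Thus, for $\sigma=0$, the term $\beta B$ in (10) and (16) cannot be replaced by any smaller number.
2. If $\mu_0^2\le2\alpha B$ and $0\le R\le4T\sqrt{\alpha\beta}$, there is a problem with a jointly convex approximation and a unique solution at distance $R$ from the initial point such that
$$F(x_T)-F^*\ge\frac1{18}\cdot\frac{R^2/2+\beta B}T.$$

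*Proof.* 1) Let $\psi$ be the convex $C^1$ function that equals $-v$ for $v\le1-\delta$, equals $-1$ for $v\ge1+\delta$, and is quadratic in between. For $R>0$, set

$$
c=\frac{(1-2\delta)\nu}R,\qquad\widetilde h(x,\mu)=\beta\mu\,\psi(cx/\mu),\qquad h(x)=\beta c\,(-x)_+.
$$

Choose $R$ so large that $\beta c^2\le2\delta\alpha$ and $c(R+\beta cT)\le(1-\delta)\nu$. The first condition makes $\widetilde h$ a jointly convex approximation with parameters $(\alpha,\beta)$.

Start at $R$ and take $x^*=0$. The velocity always lies in $[0,\beta c]$. By the second condition, it equals $\beta c$ before $t_*$. Hence $x_T\ge R+\beta ct_*$, and the claim follows from $R\beta ct_*=(1-2\delta)\beta B$.

2) Set $D=\max\{R,\sqrt{\beta B}/2\}$ and $\varepsilon=D/(2T)$, and consider
$$\widetilde h(x,\mu)=2\beta H(cx,\mu)+\varepsilon x.$$
If $2\beta c^2\le\alpha$ and $\varepsilon<4\beta c$, this is a jointly convex approximation with parameters $(\alpha,\beta)$. The corresponding $h$ has the unique minimizer $0$ and equals $\varepsilon x$ for $x\ge0$.

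Start at $R$, and let $y=x+\varepsilon t$. The velocity of $y$ is non-negative, and it is at least $\beta c$ whenever $x\le\mu/(2c)$. The constant $c$ is now chosen so that $y_T\ge D$.

If $D=R$, take $c=\sqrt{\alpha/(2\beta)}$. Then $\varepsilon\le2\sqrt{\alpha\beta}<4\beta c$, and $y_T\ge R=D$.

Otherwise, take $c=\nu/(2\sqrt{\beta B})$. Then

$$
2\beta c^2=\frac{\nu^2}{2B}\le\alpha,\qquad\beta ct_*=D,\qquad\frac\nu{2c}=2D,\qquad\varepsilon\le\frac{\beta c}2.
$$

If $y_T<D$, then $x\le y<D$ up to time $T$. The velocity of $y$ is then at least $\beta c$ before $t_*$, which gives $y_T\ge D$, a contradiction.

In both cases, $x_T\ge D/2$, and hence $F(x_T)-F^*\ge D^2/(4T)$. Finally, $R^2/2+\beta B\le9D^2/2$. ∎

For $s_k=1/L_k$, the condition $\mu_0^2\le2\alpha B$ holds whenever $L\mu_0\le\alpha$, since $B\ge s_0\mu_0$. In this case, for fixed $R$, the worst-case error of $\mu_k=\mu_0(k+1)^{-\gamma}$ with $0<\gamma<1$ is $\Theta(k^{-\min\{\gamma,1-\gamma\}})$.

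### 6.2. Sharpness of the Convergence Condition

**Theorem 6.** Suppose that the smoothing parameter tends to zero and that $t_k\mu_{k-1}$, or $t\mu(t)$, is unbounded. Then there is a piecewise linear convex function $h$ with solution set $[-2,2]$, and a jointly convex approximation of it with parameters $(\alpha,\beta)$, for which the corresponding system does not converge from any initial point.

*Proof.* Let $m(\nu)<+\infty$ be the total time during which the parameter is at least $\nu$. By assumption, $\limsup_{\nu\searrow0}\nu m(\nu)=+\infty$. Set $c_0=\sqrt{\alpha/(2\beta)}$ and $w_i=2^{1-i}\beta$ for $i\ge1$. Numbers $c_i$ can then be chosen successively so that

$$
0<c_i\le\frac{c_{i-1}}{12},\qquad w_ic_i\big[m(12c_i)-m(c_{i-1})\big]\ge i. \tag{17}
$$

Define
$$\widetilde h(x,\mu)=\sum_{l=1}^\infty w_l\,H\big(c_l(2+(-1)^lx),\mu\big).$$
The series and its $x$-derivative converge locally uniformly. Since $\sum_lw_l=2\beta$ and $\sum_lw_lc_l^2\le\alpha$, it is a jointly convex approximation with parameters $(\alpha,\beta)$ of
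$$h(x)=2\sum_{l=1}^\infty w_lc_l\big(-2-(-1)^lx\big)_+.$$
This function is a positive combination of $(x-2)_+$ and $(-x-2)_+$.

For $|x|\le1$, the velocity is
$$\sum_{l=1}^\infty(-1)^lw_lc_l\Big(1-\frac{c_l(2+(-1)^lx)}\mu\Big)_+.$$
Let $I_i$ be the time interval on which $12c_i\le\mu<c_{i-1}$. On $I_i$, the terms with $l<i$ vanish. The $i$-th term has absolute value at least $3w_ic_i/4$. The remaining terms have total absolute value at most $w_ic_{i+1}\le w_ic_i/12$.

Therefore, on $I_i$, the velocity has sign $(-1)^i$ and absolute value at least $w_ic_i/2$. By convexity, the velocity is non-increasing in $x$, so this statement extends from $|x|\le1$ to the half-line $(-1)^ix\le1$.

Suppose that a trajectory converges to $x_\infty$, and choose the parity of $i$ so that $(-1)^ix_\infty\le0$. The intervals $I_i$ move to infinity. Hence, for all large $i$ of this parity, the state remains in the half-line throughout $I_i$. The length of $I_i$ is $m(12c_i)-m(c_{i-1})$, so (17) shows that the state is displaced by at least $i/2$ during $I_i$. This contradicts convergence. ∎

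By (11), for $s_k=1/L_k$ the sequence $t_k\mu_{k-1}$ is bounded exactly when $\mu_k=\mathcal O(k^{-1/2})$. Theorems 2, 4, and 6 therefore give a complete characterization.

**Corollary 2.** Let $s_k=1/L_k$, $\mu_k\searrow0$, and $\sum_k\mu_k=+\infty$. The iterates converge for every problem with a jointly convex approximation if and only if $\mu_k=\mathcal O(k^{-1/2})$. For the continuous-time system with $\mu(t)\searrow0$, the corresponding condition is $\mu(t)=\mathcal O(1/t)$.

The last example shows that joint convexity cannot be weakened to (2).

**Example 3.** Let $\phi(x,\mu)=-x$ for $x\le0$ and $\phi(x,\mu)=\frac\mu{1+\mu}(\mathrm e^{-x}-1)$ for $x\ge0$. This function is convex, strictly decreasing, and $1$-Lipschitz continuous in $x$, and $-1\le\partial_\mu\phi\le0$. Its Moreau envelope
$$\widetilde h(x,\mu)=\min_y\Big\{\phi(y,\mu)+\frac{(x-y)^2}{2\mu}\Big\}$$
has a unique minimizer $y\in(x,x+\mu]$, and
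$$\partial_\mu\widetilde h(x,\mu)=\partial_\mu\phi(y,\mu)-\frac{(x-y)^2}{2\mu^2}\in\Big[-\frac32,0\Big].$$
Thus $\widetilde h$ is a Lipschitz continuous smooth approximation of $(-x)_+$ with parameters $(1,3/2)$.

For $x\ge0$, the velocity is at least $\mu\,\mathrm e^{-x-\mu_0}/(1+\mu_0)$. The iterates starting at $0$ therefore tend to $+\infty$ whenever $\sum_ks_k\mu_k=+\infty$. This includes every schedule of Corollary 1, so both (10) and Theorem 2 fail for this approximation.

## 7. Concluding Remarks

For jointly convex approximations, the cost of smoothing is the largest rectangle under the graph of the smoothing parameter rather than the whole area under it. This quantity is optimal for each schedule. It removes the logarithm from the rate of the smoothing gradient method, and its boundedness decides whether the state converges on all such problems. The proof of Theorem 1 uses the monotonicity of $E_k$, which momentum methods lack. Whether an accelerated method admits a comparable estimate for arbitrary non-increasing schedules is not settled here.
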